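\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\met}{\mathrm{MET}_n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Pack and Project: Solving Metric Nearness\\ in the Time of All Pairs Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
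The basic metric constrained problem is to find the metric closest to a given table of dissimilarities on $n$ points. We show that, up to logarithmic factors, solving this problem to any fixed relative accuracy is no harder than computing all pairs shortest paths.

The reason is an error bound that does not depend on $n$. In every $\ell_p$ norm, the distance to the cone of metrics is within an absolute constant factor of the violation of the best family of edge-disjoint triangles. This gives a separation oracle whose cuts are within a constant factor of the deepest possible. With it, for every fixed $p$, our algorithm \textsc{Pack and Project} finds an exact metric whose $\ell_p$ distance to the input is within a factor $1+\varepsilon$ of optimal, using $(\varepsilon^{-1}\log n)^{O(1)}$ min-plus products. For fixed $\varepsilon$, metric nearness can therefore be solved in truly subcubic time, and also in polylogarithmic parallel depth. For $p=2$, a deterministic version needs $O(\varepsilon^{-2}+\log n)$ sweeps over the triangles and $O(n^2)$ memory.
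\end{abstract}

\section{Introduction}

Measured dissimilarities rarely obey the triangle inequality, yet many algorithms for clustering, search and embedding depend on it. The metric nearness problem of \citet{brickell} asks for the metric closest to the data in an $\ell_p$ norm. It is the projection step for optimization over the cone of metrics, and it contains the linear programming relaxation of correlation clustering on complete graphs. The problem is convex, but it has $\Theta(n^2)$ variables and $\Theta(n^3)$ constraints. If distances may only be decreased, one all pairs shortest paths (APSP) computation solves it. We ask whether the full problem, in which distances move both ways, is really any harder.

The methods used in practice are based on projections. Triangle fixing \citep{brickell} and its descendants \citep{veldt,ruggles} sweep repeatedly over all the constraints; see also \citet{tang}. The \textsc{Project and Forget} method of \citet{sg}, which is our starting point, instead calls a shortest path oracle and keeps only the constraints that appear to be active. It is observed to need few oracle calls, but the analysis does not explain why. The oracle is guaranteed to find a constraint at distance only $n^{-3/2}$ times the distance to the cone. The rate of convergence is asymptotic, and it depends on the number of active constraints and the angles between them.

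A second family of methods comes with worst case guarantees. Interior point methods solve linear systems in $\Theta(n^2)$ unknowns at each step. The dual of metric nearness is a multicommodity flow problem, and approximation schemes for such problems take time about $mn$ \citep{madry} or $mk$ \citep{cgs} with $m$ edges and $k$ commodities. Here $m=\Theta(n^2)$ and there are $n$ sources, so both bounds are at least cubic.

A third line of work compares the cost of a repair with a packing of violated triangles. For inputs with entries in $\{0,1\}$ this goes back to \citet{acn}. For general inputs it has been carried out when the cost is the \emph{number} of changed entries. \citet{cflm} lose a factor $O(\log n)$, and \citet{tt} lose a factor depending on the ratio of the largest entry to the smallest. \citet{fan}, in the work closest to ours, loses only a constant. His repair is computed from an exact solution of the $\ell_1$ metric nearness program. These theorems do not bound the \emph{size} of the changes by the size of the violations, which is what an iterative method needs.

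In this paper we prove such a bound and build an algorithm on it. The main step is a theorem about flows. Any nonnegative combination of cycle inequalities can be rewritten as a combination of triangle inequalities, while the congestion on the edges grows by only a constant factor. Triangulating each cycle separately cannot achieve this, because many edge-disjoint cycles may share all of their chords. The cycles must also be recombined. We start from a maximum entropy argument of the kind introduced for metrics by \citet{tt} and developed by \citet{fan}, and we claim no novelty for that idea (Lemma~\ref{lem:entropy}). We turn it into a bound on the load of every individual chord, make the bound independent of the lengths of the cycles, and extend it to loads of all magnitudes at once.

Our contributions are the following.
\begin{enumerate}
\item We prove an error bound for the metric cone, with one absolute constant for all $n$ and all symmetric norms (Theorem~\ref{thm:error}).
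\item We give a separation oracle that loses a constant factor in place of $n^{3/2}$. It costs one sweep over the triangles, or $O(\log^4n)$ min-plus products (Proposition~\ref{prop:pack} and Corollary~\ref{cor:oracle}).
\item We give projection algorithms that remember a single constraint. For $\ell_p$ metric nearness, polylogarithmically many oracle calls yield an exact metric within a factor $1+\varepsilon$ of optimal (Theorem~\ref{thm:conv}). For smooth, strongly convex objectives the rate is independent of $n$ from the first iteration (Theorem~\ref{thm:general}).
\item We deduce that approximate metric nearness is subcubically equivalent to APSP. With the recent algorithm of \citet{avw}, it can be solved in $O(n^{2.999})$ time, which is less than the time needed to list its constraints (Theorem~\ref{thm:main}). We know of no earlier $(1+\varepsilon)$-approximation for general inputs and finite $p$ with truly subcubic time or polylogarithmic depth.
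\end{enumerate}

\section{Preliminaries}

\subsection{Metric Constrained Problems}

Let $V$ be a set of $n\ge3$ points and let $E$ be the set of unordered pairs of distinct points, which we call edges. We view $x\in\R^E$ as a symmetric matrix with zero diagonal. A \emph{triangle} is a triple $T=(a,b,c)$ of distinct points. Its edges are $ab$, $bc$ and $ac$, and its \emph{violation} is
\[
v_T(x)=x_{ac}-x_{ab}-x_{bc}=:\ip{A_T}{x}.
\]
The metric cone is $\met=\{x: v_T(x)\le0\text{ for all }T\}$. Its members are automatically nonnegative, and we call them metrics even if some distances are zero. A metric constrained problem asks us to minimize a convex function over $\met$.

Given a norm on $\R^E$, let $\dist(x)=\min_{m\in\met}\|x-m\|$. A subscript $p$ indicates the $\ell_p$ norm, and $q$ is always the conjugate exponent. The \emph{$\ell_p$ metric nearness problem} with input $d$ is to find a metric that attains $\dist_p(d)$.

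\subsection{Covers and Packings}

A norm is \emph{symmetric} if it is unchanged by permuting coordinates or changing their signs. Such a norm is monotone in the absolute values of the coordinates, and its dual $\|\cdot\|_*$ is also symmetric. Write $\|u\|_{(k)}$ for the sum of the $k$ largest absolute values of the entries of $u$. Ky Fan's dominance theorem states that if $\|u\|_{(k)}\le\|u'\|_{(k)}$ for all $k$, then $\|u\|\le\|u'\|$ for every symmetric norm \citep[Chapter IV]{bhatia}.

\begin{defn}
A vector $s\in\R^E_{\ge0}$ is a \emph{cover} of $x$ if $v_T(x)\le s_{ab}+s_{bc}+s_{ac}$ for every triangle $T=(a,b,c)$. The least norm of a cover of $x$ is denoted $\cov(x)$.
\end{defn}

A cover is much weaker than a repair. It allows each triangle to move its own edges by up to $s$, in whichever direction suits it. Different triangles need not agree.

\begin{defn}
A \emph{packing} for $x$ is a list $\cL$ of pairwise edge-disjoint triangles with positive violations. Its value is $v_p(\cL)=\big(\sum_{T\in\cL}v_T(x)^p\big)^{1/p}$.
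\end{defn}

\subsection{Oracles}

Our algorithms see the constraints only through an oracle of the following kind.

\begin{property}\label{pr:deep}
$\cQ$ is an $\ell_p$ \emph{deep cut oracle} with constant $K$ if, for every $x\in\R^E$, it returns $g=\cQ(x)$ such that
\[
\|g\|_q\le1,\qquad \ip{g}{m}\le0\ \text{ for all }m\in\met,\qquad \ip{g}{x}\ge\dist_p(x)/K .
\]
\end{property}

We call a vector \emph{valid} if it has nonpositive inner product with every metric. By H\"older's inequality,
\begin{equation}\label{eq:weak}
\ip{y}{x}\le\|y\|_q\dist_p(x)\qquad\text{for every valid }y .
\end{equation}
Thus $K=1$ would be the best possible constant. For $p=2$, Property~\ref{pr:deep} is the separation property of \citet{sg} with $\phi(y)=y/K$, except that any valid inequality may be returned.

\begin{rem}
This freedom is necessary. Split $V$ into three equal parts, and let $x$ be $3$ between the first and third parts and $1$ elsewhere. There are $(n/3)^2$ edge-disjoint triangles of violation $1$, so $\dist_2(x)=\Omega(n)$. However, $x$ is within distance $1$ of the half-space of each cycle inequality.
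\end{rem}

We count arithmetic operations, comparisons and powers of real numbers at unit cost. No bound depends on the magnitudes of the input. A \emph{sweep} is a pass over all triangles with constant work for each. The \emph{min-plus product} of two real $n\times n$ matrices has entries $\min_b(X_{ab}+Y_{bc})$. It is an APSP problem on a three-layer graph.

\section{Pack and Project: $\ell_p$ Objectives}

Each iteration has three phases. We project the input onto the one constraint that we remember. We then pack triangles violated by the projection. Finally, we merge these triangles into the remembered constraint and forget them.

\subsection{Finding Disjoint Violated Triangles}

The following theorem is the main structural result of the paper.

\begin{thm}\label{thm:error}
Let $C=2\cdot10^5$. For every $n\ge3$, every symmetric norm on $\R^E$ and every $x\in\R^E$,
\[
\cov(x)\le\dist(x)\le C\cov(x).
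\]
\end{thm}

It is useful because a covering problem can be approximated greedily. Algorithm~\ref{alg:sweep} does so with the replacement rule that \citet{fkmsz} introduced for weighted matchings.

\begin{algorithm}[ht]
\caption{Packing violated triangles in one sweep.}\label{alg:sweep}
\begin{algorithmic}[1]
\Function{Pack}{$x$}
\State $\cL\gets\emptyset$
\For{each triangle $T$ with $v_T(x)>0$}
\State Let $\mathcal F$ consist of the at most three members of $\cL$ that share an edge with $T$
\If{$v_T(x)^p>2\sum_{T'\in\mathcal F}v_{T'}(x)^p$} $\cL\gets(\cL\setminus\mathcal F)\cup\{T\}$
\EndIf
\EndFor
\State \Return $\cL$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:pack}
Let $1\le p<\infty$. A packing with $\cov_p(x)\le12\,v_p(\cL)$ is computed
\begin{enumerate}
\item by Algorithm~\ref{alg:sweep}, in one sweep and $O(n^2)$ memory; and
\item by a randomized algorithm that is always correct, and that uses $O(\log^4n)$ min-plus products and $O(n^2\log^4n)$ other operations in expectation.
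\end{enumerate}
\end{prop}

\begin{cor}\label{cor:oracle}
Any packing as in Proposition~\ref{prop:pack} satisfies
\[
\tfrac13\,v_p(\cL)\le\dist_p(x)\le12C\,v_p(\cL).
\]
Moreover, returning
\[
g=\frac{1}{3\,v_p(\cL)^{p-1}}\sum_{T\in\cL}v_T(x)^{p-1}A_T ,
\]
or $g=0$ if $\cL$ is empty, gives an oracle with Property~\ref{pr:deep} and $K=36C$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:error}. The vector $g$ is valid, and $\ip gx=v_p(\cL)/3$. The vectors $A_T$, $T\in\cL$, have disjoint supports, so $\|g\|_q\le3^{1/q}/3\le1$. This gives Property~\ref{pr:deep}, and \eqref{eq:weak} gives the lower bound.
\end{proof}

From now on $\cQ$ is this oracle and $K=36C$. Note that $K$ depends on neither $n$ nor $p$.

\subsection{Project and Forget Steps}

Let $1<p<\infty$. For $\|y\|_q=1$, define $\psi(y)_e=\sign(y_e)|y_e|^{q-1}$. Then $\|\psi(y)\|_p=\ip{y}{\psi(y)}=1$. So if $R=\ip yd>0$, the point $d-R\psi(y)$ is the $\ell_p$ projection of $d$ onto the half-space $\{x:\ip yx\le0\}$. Given a tolerance $0<\delta\le1/2$, we use the step size
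\[
\gamma=\begin{cases}(p-1)\delta&\text{if }1<p\le2,\\ (\delta/4)^{p-1}&\text{if }p>2.\end{cases}
\]

\begin{algorithm}[ht]
\caption{Pack and Project.}\label{alg:main}
\begin{algorithmic}[1]
\Function{Approach}{$d,\delta$}
\State $y\gets\cQ(d)$
\If{$\ip yd\le0$} \Return $d$
\EndIf
\Loop
\State $y\gets y/\|y\|_q$, \quad $R\gets\ip yd$, \quad $x\gets d-R\psi(y)$ \Comment{project}
\State $g\gets\cQ(x)$ \Comment{pack}
\If{$\ip gx\le\delta R$} \Return $x$
\EndIf
\State $y\gets y+\gamma g$ \Comment{merge and forget}
\EndLoop
\EndFunction
\Function{Pack and Project}{$d,\varepsilon$}
\State $x\gets$ \Call{Approach}{$d,\varepsilon/(4K)$}
\For{$i=1,\dots,\lceil2\log_2n\rceil$} $x\gets$ \Call{Approach}{$x,1/(2K)$}
\EndFor
\State Add $\max\{0,\max_Tv_T(x)\}$ to every entry of $x$
\State \Return $x$
\EndFunction
\end{algorithmic}
\end{algorithm}

The first call to \textsc{Approach} in Algorithm~\ref{alg:main} finds a point that is nearly a metric and is no farther from $d$ than the optimum. Each later call halves the distance to the cone, and the final shift makes the output an exact metric. Merging violated constraints into one is the surrogate constraint idea of \citet{ym}. The update of $y$ is in the tradition of the minimum norm algorithm of \citet{egilbert} and the $p$-norm perceptron of \citet{gls}.

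\subsection{Convergence Analysis}

\begin{thm}\label{thm:conv}
Let $1<p<\infty$, $d\in\R^E$, $0<\delta\le1/2$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item \textsc{Approach}$(d,\delta)$ makes $O(1/(\gamma\delta))$ oracle calls. It returns a point $x$ with $\|x-d\|_p\le\dist_p(d)$ and $\dist_p(x)\le K\delta\dist_p(d)$.
\item \textsc{Pack and Project}$(d,\varepsilon)$ returns $x\in\met$ with $\|x-d\|_p\le(1+\varepsilon)\dist_p(d)$. It makes $O\big((\varepsilon^{-2}+\log n)/(p-1)\big)$ oracle calls if $p\le2$, and $2^{O(p)}(\varepsilon^{-p}+\log n)$ if $p>2$.
\end{enumerate}
All implied constants are absolute.
\end{thm}

The error here is relative to $\dist_p(d)$, not to $\|d\|_p$. The guarantee therefore keeps its force when the input is a small perturbation of a metric.

We prove Theorem~\ref{thm:error} in Section~\ref{sec:pf-error}, Proposition~\ref{prop:pack} in Section~\ref{sec:pf-pack}, and Theorem~\ref{thm:conv} in Section~\ref{sec:pf-conv}.

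\section{Pack and Project: General Convex Objectives}

The same oracle serves for other objectives. Let $f:\R^E\to\R$ be $\alpha$-strongly convex with $\beta$-Lipschitz gradient, both in the $\ell_2$ norm. Let $x^0$ be its unconstrained minimizer and $x^*$ its minimizer over $\met$.

\subsection{Algorithm}

We use the $\ell_2$ oracle in the two half-space scheme of \citet{haugazeau}:
\begin{equation}\label{eq:haug}
x^{\nu+1}=\argmin\big\{f(x):\ \ip{\nabla f(x^\nu)}{x}\ge0,\ \ip{\cQ(x^\nu)}{x}\le0\big\}.
\end{equation}
This is the Bregman projection of $x^0$ onto the intersection of two half-spaces. The first summarizes all the constraints seen so far, and the second is the new cut.

\subsection{Convergence Analysis}

\begin{thm}\label{thm:general}
For every $n\ge3$ and $\nu\ge1$, the iterates \eqref{eq:haug} satisfy
\[
\|x^\nu-x^*\|_2\le\frac{2K\beta}{\alpha\sqrt\nu}\,\|x^0-x^*\|_2 .
\]
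\end{thm}

So the number of iterations needed for a given relative accuracy is bounded in terms of the conditioning of $f$ alone. The proof is in Section~\ref{sec:pf-general}.

\section{Applications: Metric Constrained Problems}

\subsection{Metric Nearness}

We use the following result of \citet[Theorem 2]{avw}: a Las Vegas algorithm computes the min-plus product of two real $n\times n$ matrices in $O(n^{2.998})$ expected time.

\begin{thm}\label{thm:main}
Fix $1\le p<\infty$. For $0<\varepsilon\le1$, let $N=\varepsilon^{-\max\{2,p\}}+\log n$ if $p>1$, and $N=\varepsilon^{-3}\log^2n$ if $p=1$. Given $d\in\R^E$, a metric $x$ with $\|x-d\|_p\le(1+\varepsilon)\dist_p(d)$ can be computed in each of the following ways.
\begin{enumerate}
\item Deterministically, with $O(N)$ sweeps, $O(Nn^3)$ time and $O(n^2)$ memory.
\item With $O(N\log^4n)$ min-plus products and $O(Nn^2\log^4n)$ other operations, in expectation. For fixed $\varepsilon$ the expected time is $O(n^{2.999})$.
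\item In parallel, with expected depth $N\log^{O(1)}n$ and expected work $Nn^3\log^{O(1)}n$.
\end{enumerate}
\end{thm}

\begin{proof}
For $p>1$, Theorem~\ref{thm:conv} gives $O(N)$ oracle calls. For $p=1$, put $q'=\max\{2,\ln|E|/\ln(1+\varepsilon/3)\}$ and let $p'$ be its conjugate. Then $\|z\|_{p'}\le\|z\|_1\le(1+\varepsilon/3)\|z\|_{p'}$ for all $z$. Running Algorithm~\ref{alg:main} with $p'$ and $\varepsilon/3$ gives the ratio $(1+\varepsilon/3)^2\le1+\varepsilon$ in $\ell_1$. Since $1/(p'-1)=O(\varepsilon^{-1}\log n)$, this again takes $O(N)$ calls.

Outside the oracle, each iteration takes $O(n^2)$ operations, and the final maximum takes one sweep or one product. Parts 1 and 2 now follow from Proposition~\ref{prop:pack}. For part 3, evaluate each product from its definition in depth $O(\log n)$. All other steps, including those in Section~\ref{sec:pf-pack}, consist of entrywise operations, sums, maxima and sorting.
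\end{proof}

There is a converse. An algorithm with any finite approximation ratio returns $d$ exactly when $d$ is a metric, so it decides metricity. \citet{vww} showed that a truly subcubic algorithm for metricity gives one for APSP. Together with part 2, this makes $(1+\varepsilon)$-approximate $\ell_p$ metric nearness subcubically equivalent to APSP, under randomized reductions, for fixed $p$ and $\varepsilon$. Part 2 loses nothing in the exponent, so every improvement for real min-plus products carries over.

\begin{rem}
The case $p=\infty$ is elementary. For $d\ge0$, we have $\dist_\infty(d)\le r$ exactly when the shortest path metric of $d+r$ is at least $d-r$. If the largest violation is $v>0$, then $v/3\le\dist_\infty(d)\le v$. Bisection therefore needs $O(\log(2/\varepsilon))$ APSP computations.
\end{rem}

\subsection{Correlation Clustering on Complete Graphs}

Let $d_e=0$ for similar pairs and $d_e=1$ for dissimilar pairs. The standard relaxation of correlation clustering minimizes $\|x-d\|_1$ over $\met\cap[0,1]^E$; see \citet{veldt}. Replacing a metric $x$ by $\min\{x,1\}$ gives a metric and does not increase this objective. Hence Theorem~\ref{thm:main} with $p=1$ gives an exactly feasible $(1+\varepsilon)$-approximate solution of the relaxation, in each of the three models.

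\section{Conclusion and Future Work}

We have shown that edge-disjoint triangles determine the distance to the metric cone up to a constant factor. As a result, the cubic number of constraints is not an obstacle to approximate projection: polylogarithmically many shortest path computations suffice.

Our results are theoretical. We have not tried to optimize $C$, and the value proved here is too large to give practical iteration counts. Finding its true value is a natural next question. Another is whether the dependence on $\varepsilon$ can be improved, especially for large $p$.

Theorem~\ref{thm:error} does not extend to arbitrary edge weights, as a four point example of \citet{fan} shows. Let $x_{ad}=4$ and let all other distances among $a,b,c,d$ be $1$. There is a cover supported on $ac$ and $bd$, yet every repair must change the other four edges by a total of at least $1$. Weighted and incomplete graphs will therefore need cuts built from longer cycles.

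\section{Proofs}

\subsection{Proof of Theorem \ref{thm:error}}\label{sec:pf-error}

We first fix notation for flows. An \emph{arc} is any element of $V\times V$, loops included. A \emph{walk} is a sequence $(v_0,\dots,v_k)$ of points with $k\ge1$, and its $i$th \emph{hop} lies on the arc $(v_{i-1},v_i)$. A \emph{flow} $\mu$ assigns nonnegative weights to finitely many walks, and $|\mu|$ is their total.

The \emph{load} of a collection of hops is the vector that records, for each arc, the total weight of those hops that lie on it. Each hop has the weight of its walk. We write $\ell_\mu$ for the load of all hops of $\mu$. The \emph{demand} $D_\mu(u,v)$ is the total weight of the walks from $u$ to $v$. Inequalities between vectors, or between a vector and a number, hold on every arc.

For $\lambda:V^3\to\R_{\ge0}$, put
\[
t_\lambda(u,v)=\sum_{w}\lambda(u,w,v),\qquad r_\lambda(u,v)=\sum_w\big(\lambda(u,v,w)+\lambda(w,u,v)\big).
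\]
If hops $(a,b),(b,c)$ are replaced by $(a,c)$ with weight $\lambda(a,b,c)$, then $t_\lambda$ is the load created and $r_\lambda$ is the load removed.

\begin{defn}
A flow $\mu$ \emph{shortens} to $\mu'$ at \emph{cost} $t$ if $D_{\mu'}=D_\mu$ and there is $\lambda\ge0$ with $t=t_\lambda$ and $\ell_{\mu'}=\ell_\mu-r_\lambda+t_\lambda$.
\end{defn}

The definition involves only loads and demands, so walks may be recombined at no cost. The costs of successive shortenings add. Since $\|r_\lambda\|_1=2\|t_\lambda\|_1$, we have
\begin{equation}\label{eq:mass}
\|t\|_1=\|\ell_\mu\|_1-\|\ell_{\mu'}\|_1 .
\end{equation}

We often shorten parts of walks, by an operation that we call \emph{splicing}. Split the weight of each walk of $\mu$ among finitely many copies, and mark some hop-disjoint subwalks in each copy. The marked subwalks form a flow $\eta$. Suppose that $\eta$ shortens to $\eta'$ at cost $t$. Independently replace each marked subwalk from $u$ to $v$ by a walk $W$ from $u$ to $v$, chosen with probability $\eta'(W)/D_\eta(u,v)$, and split the weights according to these probabilities. The inserted walks form exactly the flow $\eta'$. Hence $\mu$ shortens to the resulting flow at cost $t$.

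The proof has five steps.
\begin{itemize}
\item Step 1. A flow on three-hop walks cannot be confined to few diagonals.
\item Step 2. Walks of bounded length can be shortened to two hops at bounded cost.
\item Step 3. The cost can be made independent of the length.
\item Step 4. Loads of different magnitudes can be handled together.
\item Step 5. Duality turns the statement about flows into the error bound.
\end{itemize}

\medskip\noindent\textbf{Step 1.} Counting diagonals.

Let $\eta$ be a flow on three-hop walks $(a,b,c,d)$. A \emph{rearrangement} of $\eta$ is a flow on three-hop walks with the same marginals as $\eta$ on each of $(a,b)$, $(b,c)$, $(c,d)$ and $(a,d)$. It has the same total weight, load and demand as $\eta$. The rearrangements of $\eta$ form a polytope.

\begin{lem}\label{lem:entropy}
Suppose the first hops of $\eta$ have load at most $A$ and its last hops have load at most $B$. Let $S_1,S_2$ be sets of arcs. If every rearrangement of $\eta$ is supported on walks with $(a,c)\in S_1$ and $(b,d)\in S_2$, then $|\eta|^2\le AB\,|S_1||S_2|$.
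\end{lem}

\begin{proof}
Assume $\eta\ne0$. Among the rearrangements, normalized to be probability distributions, let $P$ have the largest Shannon entropy. Write $H(ab)$, $H(abc)$ and so on for the entropies of its marginals. The two distributions
\[
\frac{P(a,b,c)\,P(a,c,d)}{P(a,c)}\qquad\text{and}\qquad\frac{P(a,b,d)\,P(b,c,d)}{P(b,d)},
\]
with $0/0=0$, are also normalized rearrangements. Comparing their entropies with that of $P$ gives
\[
H(abc)+H(acd)-H(ac)\le H(abcd),\qquad H(abd)+H(bcd)-H(bd)\le H(abcd).
\]
Submodularity of entropy gives
\[
H(abc)+H(abd)\ge H(abcd)+H(ab),\qquad H(acd)+H(bcd)\ge H(abcd)+H(cd).
\]
Together these imply $H(ac)+H(bd)\ge H(ab)+H(cd)$. The left side is at most $\log(|S_1||S_2|)$. Since $P(a,b)\le A/|\eta|$ and $P(c,d)\le B/|\eta|$, the right side is at least $\log(|\eta|^2/(AB))$.
\end{proof}

\medskip\noindent\textbf{Step 2.} Walks of bounded length.

\begin{lem}\label{lem:three}
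Let $\eta$ be a flow on three-hop walks whose first and last hops have load at most $A$ and $B$, respectively. Let $\alpha,\beta>0$ satisfy $4\alpha\beta\ge AB$. Then $\eta$ shortens to a flow on two-hop walks at cost at most $\alpha+\beta$. On each arc, the load of the first hops grows by at most $\alpha$, and that of the last hops by at most $\beta$.
\end{lem}

\begin{proof}
We seek flows $\eta_1,\eta_2$ whose sum is a rearrangement of $\eta$, such that the $(a,c)$ marginal of $\eta_1$ is at most $\alpha$ and the $(b,d)$ marginal of $\eta_2$ is at most $\beta$. Deleting $b$ from the walks of $\eta_1$ and $c$ from those of $\eta_2$ then proves the lemma.

The attainable pairs of marginals form a polytope. Suppose that it misses the set $\{(u_1,u_2):u_1\le\alpha,\ u_2\le\beta\}$. A strictly separating hyperplane gives prices $\pi_1,\pi_2\ge0$ on the arcs such that every attainable pair has total price greater than $\alpha\|\pi_1\|_1+\beta\|\pi_2\|_1$. Assigning each walk to its cheaper diagonal, we see that every rearrangement $\hat\eta$ satisfies
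\begin{equation}\label{eq:price}
\sum_{a,b,c,d}\hat\eta(a,b,c,d)\min\{\pi_1(a,c),\pi_2(b,d)\}>\alpha\|\pi_1\|_1+\beta\|\pi_2\|_1 .
\end{equation}
We construct a rearrangement for which this fails.

Let $\theta_1<\dots<\theta_h$ be the positive values taken by $\pi_1$ or $\pi_2$, and put $\theta_0=0$. Let $S_i^j$ be the set of arcs with $\pi_i\ge\theta_j$. Let $Q_j$ be the set of walks with $(a,c)\in S_1^j$ and $(b,d)\in S_2^j$, so that $Q_1\supseteq\dots\supseteq Q_h$.

Start with $\rho_0=\eta$. For $j=1,\dots,h$, let $\hat\rho_j$ be a rearrangement of $\rho_{j-1}$ with the least weight on $Q_j$, and let $\rho_j$ be its restriction to $Q_j$. Every rearrangement of $\rho_j$ is supported on $Q_j$; otherwise, substituting it for $\rho_j$ in $\hat\rho_j$ would lower the weight on $Q_j$. The first and last hops of $\rho_j$ still have load at most $A$ and $B$. By Lemma~\ref{lem:entropy} and the inequality of arithmetic and geometric means,
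\[
|\rho_j|\le\sqrt{AB\,|S_1^j||S_2^j|}\le\alpha|S_1^j|+\beta|S_2^j| .
\]

Now put $\hat\eta=\rho_h+\sum_{i=1}^h(\hat\rho_i-\rho_i)$. The four marginals telescope, so $\hat\eta$ is a rearrangement of $\eta$. The terms with $i\le j$ vanish on $Q_j$, and the other terms have total weight $|\rho_j|$. Hence $\hat\eta(Q_j)\le|\rho_j|$. The left side of \eqref{eq:price} is therefore
\[
\sum_{j=1}^h(\theta_j-\theta_{j-1})\,\hat\eta(Q_j)\le\sum_{j=1}^h(\theta_j-\theta_{j-1})\big(\alpha|S_1^j|+\beta|S_2^j|\big)=\alpha\|\pi_1\|_1+\beta\|\pi_2\|_1 ,
\]
which is a contradiction.
\end{proof}

Lemma~\ref{lem:three} places no condition on the middle hop. We use this to keep the final load small even when the cost is large.

\begin{lem}\label{lem:short}
Let $\mu$ be a flow on walks with at most $k$ hops, and let $w,w'>0$. Suppose that its first hops have load at most $w$, as do its last hops, and that for each $i$ its $i$th hops have load at most $w'$. Then $\mu$ shortens, at cost at most $3w+k^2w'/2$, to a flow of load at most $5w$ on walks with at most two hops.
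\end{lem}

\begin{proof}
Leave the walks with at most two hops alone. In rounds $i=3,\dots,k-1$, mark the first three hops of each walk that still has more than three. Apply Lemma~\ref{lem:three} to the marked flow with
\[
A=2w,\qquad B=w',\qquad\alpha=w/k,\qquad\beta=kw'/2,
\]
and splice. The hypotheses hold in each round. The load of the first hops grows by at most $w/k$ per round, so it never exceeds $2w$. The third marked hop in round $i$ is the original $i$th hop of its walk.

All the walks not left alone now have exactly three hops, and their last hops have never been marked. Apply Lemma~\ref{lem:three} to them with $A=2w$ and $B=\alpha=\beta=w$. In the resulting flow, including the walks left alone, the first hops have load at most $3w$ and the last hops at most $2w$. There are no other hops. The total cost is at most $k(w/k+kw'/2)+2w$.
\end{proof}

\medskip\noindent\textbf{Step 3.} Walks of any length.

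\begin{lem}\label{lem:long}
Let $w>0$. Every flow of load at most $w$ shortens, at cost at most $1800w$, to a flow of load at most $5w$ on walks with at most two hops.
\end{lem}

\begin{proof}
We use induction on the largest number $h$ of hops in a walk. If $h\le22$, apply Lemma~\ref{lem:short} with $w'=w$.

Otherwise, split each walk into ten copies of equal weight, numbered $0,\dots,9$. In copy $o$, mark every block of ten consecutive hops that starts at a position congruent to $o$ modulo $10$ and contains neither the first nor the last hop of the walk. A given hop is the $i$th hop of a block in at most one copy. So the $i$th hops of the blocks have load at most $w/10$, for every $i$. By Lemma~\ref{lem:short}, the blocks shorten at cost at most $5.3w$ to walks with at most two hops and load at most $w/2$. Splice these in.

The blocks in a copy were consecutive, so their replacements form a single subwalk with at most $h/5$ hops. These subwalks form a flow of load at most $w/2$. By induction they shorten, at cost at most $900w$, to walks with at most two hops and load at most $2.5w$. Splice again.

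A copy that had a block has at most ten original hops on either side of the inserted part, so it now has at most $22$ hops. A copy with no block has at most $20$. The total load is at most $3.5w$. The first and last hops are the original ones, so each of these two collections has load at most $w$. Apply Lemma~\ref{lem:short} with $k=22$ and $w'=3.5w$. This costs at most $850w$ and leaves load at most $5w$. The three costs sum to at most $1755.3w$.
\end{proof}

\medskip\noindent\textbf{Step 4.} Loads of all magnitudes.

\begin{thm}\label{thm:flow}
Every flow $\mu$ shortens to a flow on walks with at most two hops, at a cost $t$ that satisfies
\[
\|t\|_{(k)}\le C_1\|\ell_\mu\|_{(k)}\quad\text{for all }1\le k\le n^2,\qquad\text{where }C_1=40005 .
\]
\end{thm}

\begin{proof}
Write $\ell=\ell_\mu$. Choose $\tau_0>0$ smaller than every positive entry of $\ell$, and put $\tau_j=10^j\tau_0$. Call a hop \emph{$j$-heavy} if it is an original hop of $\mu$ and lies on an arc $e$ with $\ell(e)>\tau_j$. Hops inserted by splicing are never heavy. Call a walk \emph{$j$-active} if it has a $j$-heavy hop.

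We work in stages. After stage $j$ the following will hold.
\begin{enumerate}
\item[(i)] Every walk retains its $j$-heavy hops, and each maximal run of its other hops has at most two hops.
\item[(ii)] In the $j$-active walks, these other hops have load at most $10\tau_j$.
\end{enumerate}
Both hold for $j=0$, since every hop of $\mu$ is $0$-heavy.

In stage $j\ge1$, mark in each $(j-1)$-active walk the maximal runs of hops that are not $j$-heavy. The marked hops that are not $(j-1)$-heavy have load at most $10\tau_{j-1}=\tau_j$, by (ii). The other marked hops are original hops on arcs with $\ell(e)\le\tau_j$, so they also have load at most $\tau_j$. Apply Lemma~\ref{lem:long} with $w=2\tau_j$ and splice. This establishes (i) and (ii), at a cost $t_j\le3600\tau_j$. We stop after the first stage with $\tau_j\ge\|\ell\|_\infty$. By (i), every walk then has at most two hops. Let $t=\sum_jt_j$.

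The stages after $j$ change only the $j$-active walks. After stage $j$, a walk with $h\ge1$ hops that are $j$-heavy has at most $h+2(h+1)\le5h$ hops in all. So \eqref{eq:mass} gives
\begin{equation}\label{eq:tail}
\sum_{i>j}\|t_i\|_1\le5\sum_{e:\,\ell(e)>\tau_j}\ell(e).
\end{equation}

Fix $k$. Let $\tau$ be the $k$th largest entry of $\ell$, and let $j\ge0$ be least with $\tau_j\ge\tau$. Fewer than $k$ arcs have load above $\tau_j$, so the right side of \eqref{eq:tail} is at most $5\|\ell\|_{(k)}$. If $j\ge1$, then $\tau_j<10\tau$, and
\[
\sum_{1\le i\le j}t_i\le3600\cdot\tfrac{10}{9}\,\tau_j\le40000\,\tau .
\]
If $j=0$, this sum is empty. In both cases $\|t\|_{(k)}\le40000\,k\tau+5\|\ell\|_{(k)}\le C_1\|\ell\|_{(k)}$.
\end{proof}

\medskip\noindent\textbf{Step 5.} From flows to the error bound.

For any metric $m$, the vector $|x-m|$ is a cover of $x$. This gives $\cov(x)\le\dist(x)$. For the other inequality, let $s$ be any cover of $x$.

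\medskip\noindent\textbf{Case 1:} $x\ge0$. We may assume $\dist(x)>0$. Take any $R$ with $0\le R<\dist(x)$. Write $x(P)$ for the length under $x$ of a path $P$. We claim that no $\sigma\ge0$ with $\|\sigma\|\le R$ satisfies
\begin{equation}\label{eq:cycle}
x_{uv}-x(P)\le\sigma_{uv}+\sigma(P)\qquad\text{for all $u\ne v$ and all simple paths $P$ from $u$ to $v$.}
\end{equation}
Indeed, the shortest path metric $m$ of $x+\sigma$ would then satisfy $x-\sigma\le m\le x+\sigma$, and so $\dist(x)\le R$. (This reformulation also appears in \citealp[Lemma 5]{fan}.)

For a vector $z$ on arcs, define $\bar z\in\R^E$ by $\bar z_{uv}=z(u,v)+z(v,u)$. The set of $\sigma\ge0$ with $\|\sigma\|\le R$ is compact and convex, and there are finitely many simple paths. By the minimax theorem, one convex combination of the inequalities \eqref{eq:cycle} fails for all these $\sigma$. That is, there is a flow $\mu$ on simple paths, with demand $D$ and load $\ell$, such that
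\begin{equation}\label{eq:minimax}
\ip{\bar D-\bar\ell}{x}>R\,\|\bar D+\bar\ell\|_* .
\end{equation}

Shorten $\mu$ to $\mu'$ by Theorem~\ref{thm:flow}. Write $t=t_\lambda$, $r=r_\lambda$ and $\ell'=\ell_{\mu'}=\ell-r+t$. Since $x$ and $s$ are nonnegative with zero diagonal, the inequality
\[
x_{ac}-x_{ab}-x_{bc}\le s_{ac}+s_{ab}+s_{bc}
\]
holds for all $(a,b,c)\in V^3$, including triples with repeated points. Summing it with the weights $\lambda$ gives $\ip{\bar t-\bar r}{x}\le\ip{\bar t+\bar r}{s}$. Summing it over the two-hop walks of $\mu'$ gives $\ip{\bar D-\bar\ell'}{x}\le\ip{\bar D+\bar\ell'}{s}$, because one-hop walks contribute nothing to the left side. Adding the two, we obtain
\begin{equation}\label{eq:transfer}
\ip{\bar D-\bar\ell}{x}\le\ip{\bar D+\bar\ell+2\bar t}{s}\le\big(\|\bar D+\bar\ell\|_*+2\|\bar t\|_*\big)\|s\| .
\end{equation}

The load $\ell$ vanishes on loops. So for each $k\le|E|$,
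\[
\|\bar t\|_{(k)}\le2\|t\|_{(k)}\le2C_1\|\ell\|_{(k)}\le2C_1\|\bar\ell\|_{(k)} .
\]
Ky Fan's theorem gives $\|\bar t\|_*\le2C_1\|\bar\ell\|_*\le2C_1\|\bar D+\bar\ell\|_*$. Now \eqref{eq:minimax} and \eqref{eq:transfer} imply $R<(1+4C_1)\|s\|$. Hence $\dist(x)\le(1+4C_1)\|s\|$.

\medskip\noindent\textbf{Case 2:} $x$ is arbitrary. Write $x=x^+-x^-$ in terms of its positive and negative parts. For $T=(a,b,c)$, we have $v_T(x^+)\le0$ if $x_{ac}\le0$, and $v_T(x^+)\le v_T(x)$ otherwise. So $s$ covers $x^+$, and Case 1 applies to $x^+$.

Adding the cover inequalities for $(a,b,c)$ and $(b,a,c)$ gives $-x_{ab}\le s_{ab}+s_{ac}+s_{bc}$. Averaging over $c$ gives $x^-\le s+2\Pi s$, where
\[
(\Pi s)_{ab}=\frac1{2(n-2)}\sum_{c\ne a,b}(s_{ac}+s_{bc}).
\]
The matrix $\Pi$ is doubly stochastic, so it is a convex combination of permutation matrices, and $\|\Pi s\|\le\|s\|$. Therefore
\[
\dist(x)\le\|x^-\|+\dist(x^+)\le(4+4C_1)\|s\|\le C\|s\| .
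\]
This completes the proof of Theorem~\ref{thm:error}. \qed

\subsection{Proof of Proposition \ref{prop:pack}}\label{sec:pf-pack}

Throughout, $v_T$ stands for $v_T(x)$.

\subsubsection{Part 1: One Sweep}

Store with each edge the member of $\cL$ that contains it, if any. Each triangle is then processed in constant time, and the memory is $O(n^2)$.

Let $\mathcal I$ be the set of triangles ever inserted, and give $T$ the weight $v_T^p$. Each insertion removes less than half the weight that it adds. So the total weight of $\mathcal I$ is at most $2v_p(\cL)^p$. Define $s\ge0$ by
\[
s_e^p=2\sum_{T\in\mathcal I:\ e\in T}v_T^p .
\]
Then $\|s\|_p^p\le12\,v_p(\cL)^p$. Every violated triangle $T$ satisfies $v_T^p\le\sum_{e\in T}s_e^p$. This is clear if $T$ was inserted, and it follows from the failed test if $T$ was rejected. Hence $v_T\le\sum_{e\in T}s_e$, and $s$ is a cover. \qed

\subsubsection{Part 2: Min-Plus Products}

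\noindent\textbf{Step 1.} Reduction to maximal packings.

Let $v_{\max}$ be the largest violation. One product decides whether it is positive and, if so, finds it. If $v_{\max}\le0$, return the empty list. Otherwise put $J=\lceil2\log_2n\rceil$ and $\theta_j=2^{-j}v_{\max}$. Starting with $\cL=\emptyset$, for $j=1,\dots,J$, add to $\cL$ edge-disjoint triangles of violation greater than $\theta_j$ until no more can be added.

Define $s_e=\theta_J+2v_T$ if $e$ lies in $T\in\cL$, and $s_e=\theta_J$ otherwise. A triangle with violation in $(\theta_j,\theta_{j-1}]$ shares an edge with a member of $\cL$ whose violation exceeds $\theta_j$. So $s$ is a cover. The list contains a triangle of violation greater than $v_{\max}/2$, and therefore
\[
\|s\|_p\le6v_p(\cL)+|E|\,\theta_J\le6v_p(\cL)+v_{\max}/2\le7v_p(\cL).
\]
It remains to handle one threshold $\theta>0$ with $O(\log^3n)$ products in expectation.

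\medskip\noindent\textbf{Step 2.} Isolating triangles.

We argue as in the maximal independent set algorithm of \citet{luby}. Call an edge \emph{free} if it lies in no member of $\cL$. Call a triangle \emph{live} if its violation exceeds $\theta$ and its edges are free. The \emph{degree} of an edge is the number of live triangles, counted as ordered triples, that contain it. Degrees are at most $6n$ and never increase.

Suppose all degrees are at most an integer $\Delta$. In one \emph{round}, choose independent uniform values $h_1(u),h_3(u)\in\{1,\dots,6\Delta\}$ and $h_2(u)\in\{1,\dots,12\Delta\}$ for each $u\in V$. Call $(a,b,c)$ \emph{sampled} if $h_1(a)+h_3(c)=h_2(b)$. Call a live triangle \emph{isolated} if it is sampled and shares no edge with any other sampled live triangle. In Step 3 we show how to extend $\cL$ so that it includes all isolated triangles.

A triangle $T$ is sampled with probability $1/(12\Delta)$. The equation of any other triangle involves a random value that does not occur in the equation of $T$. So, given that $T$ is sampled, the other triangle is sampled with probability at most $1/(6\Delta)$. At most $3\Delta$ live triangles share an edge with $T$. Hence a live triangle is isolated with probability at least $1/(24\Delta)$. For triangles that share an edge, these events are disjoint. It follows that an edge of degree greater than $\Delta/2$ stops being free with probability at least $1/48$.

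After $O(\log n)$ rounds, all degrees are at most $\Delta/2$ with probability at least $1-n^{-3}$. We run such a phase for each power of two $\Delta$, from the least one above $6n$ down to $1$. This takes $O(\log^2n)$ rounds and leaves no live triangle with probability at least $1/2$. One product, formed as in Step 3 but without the sampling term, tests whether a live triangle remains. If one does, we repeat the phases.

\medskip\noindent\textbf{Step 3.} Implementing a round.

Let $M=3\|x\|_\infty+1$. Put $X_{uv}=x_{uv}$ if $uv$ is a free edge, and $X_{uv}=M$ otherwise, including when $u=v$. Following the squaring trick of \citet{alw}, consider
\[
F(a,b,c)=X_{ab}+X_{bc}+M\big(h_1(a)+h_3(c)-h_2(b)\big)^2 .
\]
For a free edge $ac$, the choice of $M$ ensures that $x_{ac}-F(a,b,c)>\theta$ exactly when $(a,b,c)$ is live and sampled. Expanding the square gives
\[
F(a,b,c)=\big[X_{ab}+Mh_2(b)^2-2Mh_1(a)h_2(b)\big]+\big[X_{bc}-2Mh_2(b)h_3(c)\big]+M\big(h_1(a)+h_3(c)\big)^2 .
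\]
So one min-plus product gives $\min_bF(a,b,c)$ for all $(a,c)$. It thereby tells us which pairs $(a,c)$ extend to a sampled live triangle.

Repeat the product $\lceil\log_2n\rceil$ times, the $i$th time allowing only those $b$ whose $i$th binary digit is $1$. As in \citet{seidel}, this identifies $b$ whenever it is unique. We obtain at most one candidate for each $(a,c)$, and we discard those that are not live and sampled. Add to $\cL$ every remaining candidate that shares no edge with another one. The list stays edge-disjoint and gains every isolated triangle.

A round uses $O(\log n)$ products and $O(n^2\log n)$ other operations. There are $O(\log^2n)$ rounds per threshold in expectation, and $O(\log n)$ thresholds. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{sec:pf-conv}

\noindent\textbf{Step 1.} Smoothness of the dual norm.

We claim that if $\|y\|_q=1$ and $\|g\|_q\le1$, then
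\begin{equation}\label{eq:smooth}
\|y+\gamma g\|_q\le1+\gamma\ip{g}{\psi(y)}+\gamma\delta/2 .
\end{equation}
If $p\le2$, then $q\ge2$, and we use the standard inequality
\[
\|y+z\|_q^2\le1+2\ip{z}{\psi(y)}+(q-1)\|z\|_q^2
\]
\citep[see][]{dvvw}. Take $z=\gamma g$, and use $\sqrt{1+u}\le1+u/2$ and $(q-1)\gamma=\delta$. This gives \eqref{eq:smooth}.

If $p>2$, then $1<q<2$. The function $\sign(a)|a|^{q-1}$ is H\"older continuous with exponent $q-1$ and constant $2$. Integrating gives $|a+b|^q\le|a|^q+q\sign(a)|a|^{q-1}b+2|b|^q$. Sum this over the coordinates and use $(1+u)^{1/q}\le1+u/q$. We get $\|y+\gamma g\|_q\le1+\gamma\ip g{\psi(y)}+2\gamma^q$. Since $\gamma^{q-1}=\delta/4$, this is again \eqref{eq:smooth}.

\medskip\noindent\textbf{Step 2.} Proof of part 1.

If \textsc{Approach} returns $d$ before the loop, then $\dist_p(d)=0$ by Property~\ref{pr:deep}, and there is nothing to prove. Otherwise, the first value of $R$ is positive and at least $\dist_p(d)/K$, since normalizing $y$ can only increase $\ip yd$. The vector $y$ is always a nonnegative combination of valid vectors. So \eqref{eq:weak} gives
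\[
\|x-d\|_p=R\le\dist_p(d)
\]
in every iteration.

Suppose an iteration does not return, and let $y'=y+\gamma g$. Using $d=x+R\psi(y)$, then $\ip gx>\delta R$, and then \eqref{eq:smooth}, we find
\[
\ip{y'}d=R+\gamma R\ip g{\psi(y)}+\gamma\ip gx>R\big(1+\gamma\ip g{\psi(y)}+\gamma\delta\big)\ge R\big(\|y'\|_q+\gamma\delta/2\big).
\]
Since $\gamma\le1/2$, we have $1/2\le\|y'\|_q\le2$. So the next value of $R$ is at least $(1+\gamma\delta/4)R$. As $R$ can grow by at most a factor $K$ in total, there are $O(\log K/(\gamma\delta))$ iterations. When the function returns,
\[
\dist_p(x)\le K\ip gx\le K\delta R\le K\delta\dist_p(d).
\]

\medskip\noindent\textbf{Step 3.} Proof of part 2.

Let $x_0,x_1,\dots,x_h$ be the outputs of the successive calls, where $h=\lceil2\log_2n\rceil$. Put $\xi=\varepsilon\dist_p(d)/4$. By part 1,
\[
\|x_0-d\|_p\le\dist_p(d),\qquad\dist_p(x_i)\le2^{-i}\xi,\qquad\|x_{i+1}-x_i\|_p\le2^{-i}\xi .
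\]
Let $v$ be the amount added at the end. Adding $v$ to every entry lowers every violation by $v$, so the output is a metric. Also $v\le3\dist_p(x_h)\le3\xi/n^2$, so this last change has norm at most $|E|v\le2\xi$. The output is thus within $\dist_p(d)+4\xi=(1+\varepsilon)\dist_p(d)$ of $d$.

Finally, $1/(\gamma\delta)$ equals $1/((p-1)\delta^2)$ for $p\le2$ and is at most $(4/\delta)^p$ for $p>2$. There is one call with $\delta=\varepsilon/(4K)$ and there are $h$ calls with $\delta=1/(2K)$. This gives the stated counts. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pf-general}

Let $H_\nu=\{x:\ip{\nabla f(x^\nu)}x\ge0\}$. We show by induction that $x^\nu$ minimizes $f$ over a closed convex cone containing $\met$. For $\nu=0$ the cone is $\R^E$. Given the claim for $\nu$, the optimality conditions over that cone give $\ip{\nabla f(x^\nu)}{x^\nu}=0$ and $\met\subseteq H_\nu$. The feasible cone in \eqref{eq:haug} therefore contains $\met$, which proves the claim for $\nu+1$. By strong convexity,
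\begin{equation}\label{eq:strong}
f(x)\ge f(x^\nu)+\frac\alpha2\|x-x^\nu\|_2^2\qquad\text{for all }x\in H_\nu .
\end{equation}

Put $\Gamma_\nu=f(x^*)-f(x^\nu)\ge0$ and $G=\|\nabla f(x^*)\|_2\le\beta\|x^0-x^*\|_2$. If $G=0$, then every iterate equals $x^*$, so assume $G>0$. With $g=\cQ(x^\nu)$,
\[
\|x^{\nu+1}-x^\nu\|_2\ge\ip g{x^\nu-x^{\nu+1}}\ge\ip g{x^\nu}\ge\dist_2(x^\nu)/K .
\]
Let $m$ be the metric nearest to $x^\nu$. Convexity of $f$ and optimality of $x^*$ give
\[
\Gamma_\nu\le\ip{\nabla f(x^*)}{x^*-x^\nu}\le\ip{\nabla f(x^*)}{m-x^\nu}\le G\dist_2(x^\nu).
\]
Now \eqref{eq:strong} at $x=x^{\nu+1}$ yields $\Gamma_{\nu+1}\le\Gamma_\nu-c\,\Gamma_\nu^2$, where $c=\alpha/(2K^2G^2)$. As long as the gaps are positive, this implies $1/\Gamma_{\nu+1}\ge1/\Gamma_\nu+c$. Hence $\Gamma_\nu\le1/(c\nu)$. Finally, \eqref{eq:strong} at $x=x^*$ gives
\[
\|x^\nu-x^*\|_2^2\le\frac{2\Gamma_\nu}{\alpha}\le\frac{4K^2G^2}{\alpha^2\nu}\le\frac{4K^2\beta^2}{\alpha^2\nu}\|x^0-x^*\|_2^2 ,
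\]
which proves the theorem. \qed

\end{document}
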